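# Precision Before a Committed Rebalance

Claude

*Autonomous unpublished manuscript*

## Log-Concave Targets and the Size of the Forecast

**Abstract.** In the committed-rebalance game of Qureshi (2026), a better public forecast can raise the institution's execution cost. Centered Gaussian targets with Gaussian signals are an exception. We ask which feature of the target is responsible. We prove that, for every symmetric log-concave variable observed in Gaussian noise, the absolute posterior mean is stochastically increasing in signal precision. With a continuum of risk-neutral suppliers, each Gaussian precision gain therefore strictly lowers cost for every centered symmetric log-concave target, under every admissible technology and activation law. The ranking survives a target mean of up to one-half of the entry threshold, and one-half cannot be increased. Among densities proportional to $\exp(-|x|^\alpha)$, it holds in all economies exactly when $\alpha\ge1$. It can fail for a centered exponential target. For two independent legs with a common regular density, isotropic execution, and an announced total, precision is beneficial at every total and in every economy if and only if that density is log-concave. For the symmetric finite-player equilibrium, we find the exact population size at which the centered ranking holds for every activation law.

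**Keywords:** committed portfolios, public information, signal precision, log-concavity, peakedness.

**Mathematics Subject Classification (2020):** 91G10, 60E15, 62F15.

## 1. Introduction

A fund with a mandatory trade can start early when the trade is forecast. Outside traders see the same forecast and decide whether preparing inventory is worth a fixed cost. Qureshi (2026) shows that their response can make a better forecast expensive for the fund. The sign depends on the distribution of activation costs, which prices do not identify. Comparisons that hold for every such distribution are therefore especially useful.

For a scalar target, that paper gives one such ranking of informative signals. If the target is centered Gaussian, each increase in the precision of a Gaussian signal lowers cost. The proof uses two facts. Cost falls as the absolute forecast grows, and Gaussian forecasts at different precisions are rescalings of one another in distribution. The second fact is special to the Gaussian prior. Is the ranking equally special?

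For another prior, precision changes the shape of the forecast distribution, and two forces compete. A sharper signal receives more weight, which enlarges the forecast. It is also less dispersed, which shrinks the forecast. Blackwell's theorem shows that the first force wins for convex functions of the forecast. Optional entry produces cost functions with no fixed curvature, so a stronger comparison is needed.

We establish three groups of results.

**C1. The size of the forecast.** For a symmetric log-concave prior and Gaussian noise, the probability that the absolute forecast exceeds any given level is nondecreasing in precision. The proof reduces this claim to an upper bound on posterior skewness and then establishes the bound.

**C2. Scalar precision classification.** At a given target mean, Gaussian precision is beneficial for all symmetric log-concave shocks exactly when the cost of symmetric binary forecasts falls with their spread. In the continuum game, this condition holds whenever the absolute mean is at most one-half of the entry threshold. The constant is sharp. The Laplace law is the boundary case among exponential-power targets, and centering cannot replace symmetry.

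**C3. Portfolios and finite strategic size.** Under isotropic execution, the ranking extends to independent symmetric log-concave factors. For two independent, identically distributed legs with a regular density and a known total, it characterizes log-concavity, with no symmetry or centering assumption. In the symmetric finite game, the centered ranking holds for all activation laws exactly when the population reaches an explicit size.

Section 2 reviews related work, and Section 3 states the game. Section 4 proves the comparison of forecasts. Sections 5–7 give the scalar, portfolio, and finite-player results. The appendix contains two supporting calculations.

## 2. Motivation and related literature

### 2.1 Predictable orders

Advance knowledge of an order can attract liquidity (Admati and Pfleiderer, 1991) or predation (Brunnermeier and Pedersen, 2005). Qureshi (2026) allows both effects in a game with avoidable activation. We take the game, its equilibrium, and its cost representation from that paper. Its Gaussian benchmark excludes bounded targets and targets with exponential tails. The class studied here contains the uniform, triangular, truncated Gaussian, logistic, and Laplace laws.

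### 2.2 Precision, dispersion, and log-concavity

More information raises the posterior mean in convex order (Blackwell, 1953). Bayraktar and Wang (2026) give recent convex-order results for posterior updates. Johnson and Myatt (2006) and Ganuza and Penalva (2010) work with stronger orders, based on rotation and dispersion, as conditions on a family of signals. Theorem 4 derives a rotation about the prior mean from assumptions on the prior and noise. In the terminology of Birnbaum (1948), the forecast becomes less peaked. The classical peakedness theorem of Proschan (1965) also assumes symmetry and log-concavity, but concerns linear combinations.

The closest statistical result is Vaeth (2025). For symmetric log-concave priors and a broad class of noise laws, lower precision moves the posterior mean toward the prior mean at each fixed signal realization. This is the first force described above. It does not rank the distributions of forecasts, because lower precision also makes large realizations more likely.

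The derivative identities used below are collected in Dytso, Poor, and Shamai (2021). The fact that the posterior mean lies between the prior mean and the signal appears in Chambers and Healy (2012). Our proof counts density crossings, in the tradition of Karlin and Novikoff (1963) and Eskenazis, Nayar, and Tkocz (2018). One step reflects a density about its mean, as in MacGillivray (1981).

**Table 1.** Relation to the closest results.

| Reference | Existing result | Result added here |
|---|---|---|
| Qureshi (2026) | Gaussian precision lowers cost for centered Gaussian targets. | The ranking covers all centered symmetric log-concave targets, with sharp limits on the mean and population size. |
| Vaeth (2025) | Noise attenuates the forecast at a fixed signal. | With Gaussian noise, attenuation survives the change in the signal's distribution. |
| Dytso, Poor, and Shamai (2021) | Identities describe the derivatives and density of the posterior mean. | A skewness inequality orders its distributions across precisions. |

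## 3. The game and the precision experiment

### 3.1 Equilibrium and the cost of a posterior mean

An institution must acquire a square-integrable target $D$. After a public signal, it chooses a pretrade $z$. Simultaneously, each member of a unit mass of suppliers decides whether to pay a private activation cost and acquire inventory $q$. Aggregate supplier inventory is $m$. All agents are risk neutral.

Pre-event trades pay $K(z+m)$ per unit, plus temporary charges $\eta_0z^2/2$ for the institution and $\eta q^2/2$ for a supplier. The institution then buys $D-z$, and suppliers liquidate, at the price $H(z+m)+\lambda(D-z-m)$.

**Assumption 1.** The coefficients satisfy $0\le H<\lambda$, $K\ge0$, and $\eta_0,\eta>0$. Activation costs are independent of the target and signals. They have a continuous distribution function $F$ with $F(0)=0$.

We call such a specification an *economy*. Put
$$b=\lambda+K-H,\quad A=\eta_0+2b,\quad d=2\lambda-H,\quad s=\lambda-\frac{bd}{A}>0,\quad c=b-\frac{b^2}{A}>0 .$$

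We use the following results of Qureshi (2026, Theorems 1 and 3, Proposition 6, and Appendix A.6). At posterior mean $\mu$, the unique equilibrium satisfies
$$m=qF(\eta q^2/2),\qquad \eta q+cm=s\mu. \tag{1}$$
A signal $Y$ gives expected institutional cost $\lambda\mathbb E D^2+\mathbb E\,\psi(\mathbb E[D\mid Y])$, where
$$\psi(\mu)=-(\lambda-H)\mu\, m(\mu)-\frac{\{d\mu-b\,m(\mu)\}^2}{2A}. \tag{2}$$
The function $\psi$ is even and strictly decreasing on $[0,\infty)$. For some constant $C$,
$$|\psi(\mu)-\psi(\mu')|\le C(|\mu|+|\mu'|)\,|\mu-\mu'|. \tag{3}$$

Let $f_0\ge0$ be the lower endpoint of the support of $F$. By (1), inventory is zero when $|\mu|$ is at most the *entry threshold* $\mu_0=\sqrt{2\eta f_0}/s$.

### 3.2 Signals and target shapes

Write $D=\bar\mu+X$, where the shock $X$ has a density and mean zero. For an independent standard normal $Z$, define
$$Y_t=X+Z/\sqrt t,\qquad M_t=\mathbb E[X\mid Y_t],\qquad 0<t<\infty .$$
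Set $M_0=0$ and $M_\infty=Y_\infty=X$. The cost at precision $t$ is
$$\mathcal C(t)=\lambda\mathbb E D^2+\mathbb E\,\psi(\bar\mu+M_t). \tag{4}$$
Since $\mathbb E(X-M_t)^2\le1/t$, inequality (3) gives $\mathcal C(t)\to\mathcal C(\infty)$.

We call $X$ *symmetric log-concave* if its density is $e^{-W}$ for an even convex function $W:\mathbb R\to(-\infty,\infty]$.

## 4. Precision and the size of the forecast

### 4.1 The flow of forecast probability

Let $v=1/t$ be the noise variance and $p(v,y)$ the signal density. Write $u(v,y)$, $V(v,y)$, and $\kappa_3(v,y)$ for the mean, variance, and third central moment of $X$ given the signal value $y$. Differentiation under the integral gives the standard identities
$$p_v=\tfrac12p_{yy},\qquad u=y+v\,\partial_y\log p,\qquad u_y=\frac Vv,\qquad u_{yy}=\frac{\kappa_3}{v^2}. \tag{5}$$
As $y\to\pm\infty$, the posterior concentrates at the corresponding end of the support of $X$. Thus $u(v,\cdot)$ is a smooth increasing bijection onto the open interval $I$ between those ends.

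**Proposition 1 (Forecast flow).** *For $x\in I$,*
$$\frac{\partial}{\partial v}\Pr(M_{1/v}\le x)=\frac{p}{2vV}\,\{V(y-u)-\kappa_3\}, \tag{6}$$
*where the right side is evaluated at the solution $y$ of $u(v,y)=x$.*

*Proof.* Put $\ell=\log p$. The heat equation gives $\ell_v=(\ell_{yy}+\ell_y^2)/2$, so
$$u_v=\ell_y+v\left(\tfrac12\ell_{yyy}+\ell_y\ell_{yy}\right)=\ell_yu_y+\tfrac12u_{yy}.$$
The solution $y(v)$ therefore has derivative $-\ell_y-u_{yy}/(2u_y)$. The probability in (6) equals $\Pr(Y_{1/v}\le y(v))$. Its derivative is
$$\tfrac12p_y+p\,y'(v)=-\frac p2\left(\ell_y+\frac{u_{yy}}{u_y}\right).$$
Substituting (5) proves the claim. ∎

For a Gaussian prior, $\kappa_3=0$ and the sign of (6) is immediate. A Laplace prior can produce a right-skewed posterior. We must show that shrinkage, measured by $V(y-u)$, always outweighs this skewness.

### 4.2 A bound on posterior skewness

Fix numbers $0<u\le y$. For $x\ge0$, define
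$$L(x)=(x-u)e^{xy}-(x+u)e^{-xy},$$
$$R(x)=(x-u)^2(y-x)e^{xy}+(x+u)^2(y+x)e^{-xy}.$$
These functions arise when the posterior expectations of $X-u$ and $(X-u)^2(y-X)$ are folded onto the positive half-line. Appendix A proves the following elementary lemma.

**Lemma 2 (Sign pattern).** *There are a number $x_0>u$ and continuous functions $x_1:[0,\infty)\to[u,x_0)$ and $x_2:[0,\infty)\to(x_0,\infty)$ with the following properties.*

*(a) $x_1(0)=u$. As $\beta\to\infty$, $x_1(\beta)\to x_0$ and $x_2(\beta)\to\infty$.*

*(b) The function $R+\beta L$ is nonnegative on $[x_1(\beta),x_2(\beta)]$ and nonpositive on the rest of $[u,\infty)$.*

*(c) On $[0,u]$, we have $R\ge0$. If $x_1(\beta)>u$, then $R+\beta L\le0$ there.*

**Theorem 3 (Shrinkage dominates skewness).** *If $X$ is symmetric log-concave, then for every $v>0$ and $y\ge0$,*
$$\kappa_3\le V\,(y-u). \tag{7}$$

*Proof.* Both sides vanish at $y=0$. Both are homogeneous of degree three under a common rescaling of $X$ and the noise. We may therefore take $v=1$ and $y>0$. Put $g=e^{-W}$ and $\omega(x)=e^{-x^2/2}$. The posterior density is $\pi(x)\propto g(x)\omega(x)e^{xy}$, and (7) states that
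$$J:=\int(x-u)^2(y-x)\,\pi(x)\,dx\ge0 .$$
We prove this for every even convex $W$ that is finite near zero, without requiring $g$ to integrate to one.

*Step 1: comparing posterior means.* Evenness gives
$$u=\frac{\int_0^\infty x\tanh(xy)\cosh(xy)\,g\omega\,dx}{\int_0^\infty\cosh(xy)\,g\omega\,dx}.$$
The function $x\tanh(xy)$ is increasing on $[0,\infty)$. By Chebyshev's covariance inequality, multiplying $g$ by a nonincreasing function of $|x|$ weakly lowers the posterior mean. Comparison with $g\equiv1$ gives $0<u\le y$.

*Step 2: an exponential tail beyond the mean.* Suppose that $W$ is finite and is affine on $[u,\infty)$, with slope $\gamma\ge0$. Evenness and convexity give $W'(x)\ge\gamma\operatorname{sgn}(x-u)$ almost everywhere. Integrate the derivative of $(x-u)^2\pi(x)$, using $\pi'=(y-x-W')\pi$ and $\int(x-u)\pi=0$. This gives
$$J=\int(x-u)^2W'\pi\,dx\ \ge\ \gamma\int_0^\infty\xi^2\,\delta(\xi)\,d\xi,\qquad \delta(\xi)=\pi(u+\xi)-\pi(u-\xi).$$
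The sign of $\delta(\xi)$ is that of
$$\log\frac{\pi(u+\xi)}{\pi(u-\xi)}=\{2(y-u)-\gamma\}\xi+W(u-\xi)-W(u).$$
This function is convex in $\xi\ge0$ and vanishes at zero. Moreover, $\int_0^\infty\xi\,\delta\,d\xi=0$ because $u$ is the mean. Hence either $\delta\equiv0$, or there is $\xi_0>0$ such that $\delta\le0$ before $\xi_0$ and $\delta\ge0$ after it. In the second case,
$$\int_0^\infty\xi^2\delta\,d\xi=\int_0^\infty\xi(\xi-\xi_0)\,\delta\,d\xi\ge0 .$$
Thus $J\ge0$ in both cases.

*Step 3: a comparison prior with the same posterior mean.* Now let $W$ be finite, with $W(x)/x\to\infty$. For $\gamma\ge W'_+(u)$, define
$$g_\gamma(x)=\begin{cases}g(x),&|x|\le u,\\ g(u)\,e^{-\gamma(|x|-u)},&|x|>u.\end{cases}$$
Each $g_\gamma$ is even and log-concave. At $\gamma=W'_+(u)$, the ratio $g/g_\gamma$ is nonincreasing in $|x|$. By Step 1, the posterior mean under $g_\gamma$ is then at least $u$. As $\gamma\to\infty$, that mean converges to the mean of a density on $[-u,u]$, which is less than $u$. By continuity, some member $g_*$ of the family has posterior mean exactly $u$.

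Step 2 applies to $g_*$. After folding the integrals, we have
$$\int_0^\infty Lg\omega=\int_0^\infty Lg_*\omega=0,\qquad\int_0^\infty Rg_*\omega\ge0. \tag{8}$$
The ratio $r=g/g_*$ is continuous and positive. It equals one on $[0,u]$, is log-concave on $[u,\infty)$, and tends to zero at infinity.

*Step 4: matching the crossings.* We find $\beta\ge0$ and $r_*>0$ such that
$$(r-r_*)(R+\beta L)\ge0\quad\text{on }[0,\infty). \tag{9}$$

If $r(x_2(0))\le1$, take $\beta=0$ and $r_*=r(x_2(0))$. Log-concavity gives $r\ge r_*$ on $[0,x_2(0)]$ and $r\le r_*$ afterward. Lemma 2 gives the same sign pattern for $R$.

If $r(x_2(0))>1$, consider $r(x_2(\beta))-r(x_1(\beta))$. This continuous function is positive at $\beta=0$ and tends to $-r(x_0)<0$. Choose a zero $\beta$, and let $r_*$ be the common value of $r$ at the two points. Log-concavity gives $r\ge r_*$ between those points and $r\le r_*$ on the rest of $[u,\infty)$. Lemma 2(b) then proves (9) on $[u,\infty)$. It remains to check $[0,u]$, where $r=1\le r_*$. If $x_1(\beta)=u$, the first factor in (9) is zero there. Otherwise, both factors are nonpositive by Lemma 2(c).

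Combining (8) and (9) gives
$$\int_0^\infty Rg\omega=\int_0^\infty(R+\beta L)\,r\,g_*\omega\ \ge\ r_*\int_0^\infty(R+\beta L)\,g_*\omega\ \ge\ 0 .$$
The left side is a positive multiple of $J$.

*Step 5: approximation.* For general $W$, take its lower semicontinuous version and put
$$W_n(x)=\inf_{\xi}\{W(\xi)+n|x-\xi|\}+x^2/n .$$
These functions are even and convex and satisfy the hypotheses of Step 3. They are bounded below by $W(0)$ and converge pointwise to $W$. The first three posterior moments converge by dominated convergence, so (7) passes to the limit. ∎

At $v=1$, dividing (7) by $y$ and letting $y\downarrow0$ gives $\operatorname{Var}(X^2\mid Y_1=0)\le V+V^2$. Since $V\le1$, this implies the one-dimensional case of the bound $2V$ in the (B) theorem of Cordero-Erausquin, Fradelizi, and Maurey (2004).

### 4.3 Stochastic monotonicity

**Theorem 4 (Precision enlarges the forecast).** *Let $X$ be symmetric log-concave and $0\le t<t'\le\infty$. Then*
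$$\Pr(|M_t|>x)\le\Pr(|M_{t'}|>x)\qquad\text{for every }x\ge0,$$
*and the distributions of $|M_t|$ and $|M_{t'}|$ differ.*

*Proof.* The case $t=0$ is immediate, so let $t>0$. A positive $x\in I$ corresponds to a signal value $y>0$. Proposition 1 and Theorem 3 show that $\Pr(M_t>x)$ is nondecreasing in $t\in(0,\infty)$. This probability is constant when $x=0$ or when $x>0$ lies outside $I$. Symmetry gives the inequality for finite $t'$. Convergence of $M_{t'}$ to $X$, which has a density, extends it to $t'=\infty$.

For the last assertion, realize $Y_t$ as $Y_{t'}$ plus independent Gaussian noise. Then
$$\mathbb EM_{t'}^2-\mathbb EM_t^2=\mathbb E(M_{t'}-M_t)^2 .$$
Given $Y_{t'}$, the forecast $M_t$ is strictly increasing in the added noise. The right side is therefore positive. ∎

By quantile coupling, each precision gain weakly lowers the expectation of every integrable nonincreasing function of $|M_t|$. The decrease is strict if the function is strictly decreasing.

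## 5. Precision and optional inventory supply

### 5.1 Binary forecasts determine the ranking

Define the cost curve of a symmetric binary forecast by
$$\Gamma(w)=\tfrac12\{\psi(\bar\mu+w)+\psi(\bar\mu-w)\},\qquad w\ge0 .$$
Qureshi (2026) uses such forecasts to construct adverse examples. The next theorem shows that they decide the ranking for the whole symmetric log-concave class.

**Theorem 5 (Precision characterization).** *Fix an economy and a target mean $\bar\mu$. The following statements are equivalent.*

1. *$\Gamma$ is nonincreasing on $[0,\infty)$.*
2. *$\mathcal C(t)$ is nonincreasing for every symmetric log-concave shock.*
3. *$\mathcal C(t)$ is nonincreasing for every symmetric uniform shock.*

*If $\Gamma$ is strictly decreasing, then $\mathcal C(t)$ is strictly decreasing for every symmetric log-concave shock.*

*Proof.* For a symmetric shock, (4) becomes $\mathcal C(t)=\lambda\mathbb ED^2+\mathbb E\,\Gamma(|M_t|)$. Theorem 4 shows that statement 1 implies statement 2 and gives the strict version. Statement 3 is a special case of statement 2.

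Assume statement 3. Let $U$ be uniform on $[-1,1]$, and put $Y=U+\sigma Z$ and $M=\mathbb E[U\mid Y]$. Define
$$G_\sigma(x)=\Pr(|U|>x)-\Pr(|M|>x),\qquad0\le x\le1 .$$
Theorem 4 gives $G_\sigma\ge0$. We first show that its mass concentrates at one as $\sigma\downarrow0$. Since $M$ has the sign of $Y$,
$$\int_0^1G_\sigma\,dx=\mathbb E|U|-\mathbb E[U\operatorname{sgn}Y]=2\int_0^1x\,\Phi(-x/\sigma)\,dx\sim\frac{\sigma^2}{2},$$
where $\Phi$ is the standard normal distribution function. Also,
$$\int_0^12x\,G_\sigma\,dx=\mathbb E(U-M)^2=\sigma^2\,\mathbb E\operatorname{Var}(Z\mid Y).$$
Given $Y$, the variable $Z$ is standard normal truncated to $[(Y-1)/\sigma,(Y+1)/\sigma]$. Its conditional variance tends to one almost surely. By Fatou's lemma, the probability measures proportional to $G_\sigma\,dx$ have means with lower limit at least one. They are supported on $[0,1]$, so they converge weakly to the point mass at one.

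Apply statement 3 to the shock $wU$, comparing noise $w\sigma Z$ with revelation. By (3), $\Gamma$ is locally Lipschitz. Hence, for every $w>0$,
$$0\ge\mathbb E\,\Gamma(w|U|)-\mathbb E\,\Gamma(w|M|)=w\int_0^1\Gamma'(wx)\,G_\sigma(x)\,dx .$$
Divide by $w$ and integrate over $[w_1,w_2]$, where $0<w_1<w_2$. This gives
$$\int_0^1\frac{\Gamma(w_2x)-\Gamma(w_1x)}{x}\,G_\sigma(x)\,dx\le0 .$$
The quotient is bounded and continuous on $(0,1]$. Normalizing and letting $\sigma\downarrow0$ yields $\Gamma(w_2)\le\Gamma(w_1)$. ∎

**Corollary 6 (Centered and nearly centered targets).** *In every economy, if $|\bar\mu|\le\mu_0/2$ and the shock is symmetric log-concave, each Gaussian precision gain strictly lowers institutional cost. In particular, this holds at $\bar\mu=0$ for every activation law.*

*Proof.* By evenness, take $\bar\mu\ge0$. For $w\ge\bar\mu$, both $|\bar\mu+w|$ and $|\bar\mu-w|$ increase with $w$, so $\Gamma$ strictly decreases. For $w\le\bar\mu$, both points lie in $[0,\mu_0]$. No supplier enters, and (2) gives $\Gamma(w)=-d^2(\bar\mu^2+w^2)/(2A)$. Theorem 5 applies. ∎

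The corollary does not restrict the scale of the shock. Forecasts may cross the entry and saturation thresholds and fall in regions where $\psi$ is convex.

### 5.2 The half-threshold is sharp

The converse results use economies in which entry almost exactly offsets the benefit of a larger forecast. Appendix B constructs them.

**Lemma 7 (A limiting economy).** *For each $\tau>0$, there are economies indexed by $\epsilon\in(0,1)$, all with entry threshold $\tau$, whose cost functions satisfy*
$$\psi_\epsilon(\mu)\longrightarrow-\tfrac14\min\{\mu^2,\tau^2\}\qquad(\epsilon\downarrow0)$$
*for every $\mu$. Moreover, $|\psi_\epsilon(\mu)|\le C\mu^2$ with $C$ independent of $\epsilon$.*

**Proposition 8 (Harm beyond one-half).** *For every $\tau>0$ and $\bar\mu>\tau/2$, there are an economy with $\mu_0=\tau$ and a symmetric uniform shock for which some Gaussian precision gain raises cost.*

*Proof.* The interval $|\tau-\bar\mu|\le w\le\bar\mu$ has positive length. On it, the binary curves of Lemma 7 converge to $-\{\tau^2+(\bar\mu-w)^2\}/8$, which is strictly increasing. For small $\epsilon$, statement 1 of Theorem 5 fails. Hence statement 3 fails. ∎

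### 5.3 The roles of log-concavity and symmetry

A precision gain can be harmful if it makes forecasts near zero more frequent. By (5), $M_t$ has a continuous density $\rho_t$ on $I$, given by $\rho_t(u)=p/u_y$.

**Lemma 9 (Central-density test).** *Let $X$ be centered and square integrable, with a density $g$ that is continuous at zero.*

*(a) Suppose $\rho_t(0)<g(0)$ for some $t\in(0,\infty)$. For each $r_0\ge0$, there are an economy and a finite $t'>t$ such that*
$$\mathbb E\,\psi\Big(\sqrt{r_0^2+M_{t'}^2}\Big)>\mathbb E\,\psi\Big(\sqrt{r_0^2+M_t^2}\Big).$$

*(b) Suppose $g$ is bounded and even, $g(0)>0$, and $g(x)=g(0)\{1-\theta|x|^\alpha+o(|x|^\alpha)\}$ near zero, with $\alpha>0$ and $\theta\in\mathbb R$. Then, as $\sigma=t^{-1/2}\downarrow0$,*
$$\rho_t(0)=g(0)\{1+(\alpha-1)\,\theta\,\mathbb E|Z|^\alpha\,\sigma^\alpha+o(\sigma^\alpha)\}. \tag{10}$$

*Proof.* (a) Apply Lemma 7 with $\tau^2=r_0^2+\delta^2$, where $\delta>0$. Let $M$ be square integrable with a density $\rho$ continuous at zero. Dominated convergence gives
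$$\lim_{\epsilon\downarrow0}\mathbb E\,\psi_\epsilon\Big(\sqrt{r_0^2+M^2}\Big)=-\frac{\tau^2}4+\frac14\mathbb E(\delta^2-M^2)_+=-\frac{\tau^2}4+\frac{\rho(0)}3\delta^3+o(\delta^3).$$
Choose $\delta$ small and then $\epsilon$ small. The expectation is then strictly larger for $M=X$ than for $M=M_t$. By (3), the inequality persists when $X$ is replaced by $M_{t'}$ with $t'$ large.

(b) Symmetry gives $u(v,0)=0$. At this signal value, $p=\mathbb E\,g(\sigma Z)$ and $u_y=\mathbb E[Z^2g(\sigma Z)]/\mathbb E\,g(\sigma Z)$. Therefore
$$\rho_t(0)=\frac{\{\mathbb E\,g(\sigma Z)\}^2}{\mathbb E[Z^2g(\sigma Z)]}.$$
The hypotheses bound $|g(x)-g(0)|/|x|^\alpha$ globally, so dominated convergence permits expansion of both expectations. The identity $\mathbb E|Z|^{\alpha+2}=(\alpha+1)\mathbb E|Z|^\alpha$ gives (10). ∎

**Proposition 10 (Limits on target shape).** *Let $\bar\mu=0$.*

*(a) For a density proportional to $\exp(-|x|^\alpha)$ with $\alpha>0$, cost is nonincreasing in Gaussian precision in every economy if and only if $\alpha\ge1$.*

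*(b) If $X+1$ is standard exponential, some Gaussian precision gain raises cost in some economy, although $X$ is centered and log-concave.*

*Proof.* (a) Corollary 6 covers $\alpha\ge1$. For $\alpha<1$, formula (10) with $\theta=1$ gives $\rho_t(0)<g(0)$ at all large $t$. Apply Lemma 9(a) with $r_0=0$.

(b) With $\sigma=t^{-1/2}$ and $\zeta=(y+1-\sigma^2)/\sigma$, direct integration and (5) give
$$p=e^{-y-1+\sigma^2/2}\,\Phi(\zeta),\qquad u=y-\sigma^2+\sigma\,\frac{\Phi'(\zeta)}{\Phi(\zeta)}.$$
On $|y|\le1/2$, the errors in $\Phi(\zeta)\approx1$, $u\approx y-\sigma^2$, and $u_y\approx1$ are uniformly smaller than every power of $\sigma$. The zero of $u$ is thus $\sigma^2+o(\sigma^2)$, and
$$\rho_t(0)=e^{-1-\sigma^2/2}+o(\sigma^2)<e^{-1}=g(0)$$
for small $\sigma$. Lemma 9(a) applies again. ∎

The targets in part (a) are symmetric and unimodal and have all moments. Those properties do not suffice for the ranking.

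## 6. The composition of a portfolio

In the isotropic basket game, each execution matrix is a multiple of the identity, and one activation payment covers all assets. Qureshi (2026, Section 6) shows that expected cost is
$$\lambda\mathbb E\|D\|^2+\mathbb E\,\psi(\|\mathbb E[D\mid Y]\|), \tag{11}$$
with $\psi$ as in (2).

**Corollary 11 (Independent factors).** *In an isotropic economy, let $D=\bar\mu+\sum_jX_jn_j$, where the vectors $n_j$ are orthonormal and orthogonal to the vector $\bar\mu$. Suppose that the $X_j$ are independent and symmetric log-concave, and that each is observed in independent Gaussian noise of precision $t_j$. Then cost is strictly decreasing in each $t_j$.*

*Proof.* The factor forecasts $M^{(j)}$ are independent. The squared norm in (11) is $\|\bar\mu\|^2+\sum_j(M^{(j)})^2$. Given the other forecasts, the integrand is strictly decreasing in $|M^{(j)}|$. Apply Theorem 4. ∎

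Now suppose that the total of two legs has been announced, while their split remains uncertain. Call a density *regular* if it is bounded, positive, and twice continuously differentiable on $\mathbb R$, and has finite variance.

**Theorem 12 (Composition information characterizes log-concavity).** *Let $D_1,D_2$ be independent with a common regular density $g$. The total $D_1+D_2=2\bar x$ is public, and each leg is observed in independent Gaussian noise of precision $t$. The following statements are equivalent.*

1. *For every $\bar x$ and every isotropic economy, cost conditional on the total is nonincreasing in $t$.*
2. *The density $g$ is log-concave.*

*When they hold, conditional cost is strictly decreasing.*

*Proof.* Given the total, $X=(D_1-D_2)/\sqrt2$ has density
$$\tilde g(x)\propto g(\bar x+x/\sqrt2)\,g(\bar x-x/\sqrt2).$$
This density is even and bounded and has finite variance. The difference of the two signals, divided by $\sqrt2$, observes $X$ with precision $t$. Their sum is conditionally independent of this difference and of $X$. The squared norm in (11) is therefore $2\bar x^2+M_t^2$.

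If $g$ is log-concave, so is $\tilde g$, and Corollary 11 gives strict decrease. Otherwise, choose $\bar x$ with $(\log g)''(\bar x)>0$. Then
$$\tilde g(x)=\tilde g(0)\{1+\tfrac12(\log g)''(\bar x)\,x^2+o(x^2)\}.$$
Formula (10) applies with $\alpha=2$ and $\theta<0$, so $\rho_t(0)<\tilde g(0)$ for large $t$. Lemma 9(a), with $r_0^2=2\bar x^2$, contradicts statement 1. ∎

The legs may be skewed and may have any common mean. Conditioning on their total supplies the symmetry required by Theorem 4.

## 7. Finite strategic populations

With $N\ge2$ potential suppliers, there is a unique symmetric Bayesian equilibrium (Qureshi, 2026, Theorem 10). Expected inventory solves (1) with $(\eta,c)$ replaced by
$$\eta_N=\eta+2b/N,\qquad c_N=c-b/N>0 .$$
Equations (2) and (4) hold with this inventory. Denote the resulting cost function by $\psi_N$. Because $c_N<c$, inventory can respond more steeply than in the continuum, and $\psi_N$ need not decrease.

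**Theorem 13 (The critical population).** *Fix execution coefficients satisfying Assumption 1 and an integer $N\ge2$. Consider the symmetric equilibrium, and put*
$$N_*=\frac{b\,d^2}{\lambda(\lambda-H)A}.$$
*If $N\ge N_*$, each Gaussian precision gain strictly lowers cost for every activation law and every centered symmetric log-concave target. If $N<N_*$, there are a uniform activation law and a centered uniform target for which some Gaussian precision gain raises cost.*

*Proof.* Put $S=s/c_N$. Both $q$ and $m$ are nondecreasing in $\mu$, and $\eta_Nq+c_Nm=s\mu$. Thus $m$ is Lipschitz, with $0\le m'\le S$ almost everywhere and $0\le m/\mu<S$ for $\mu>0$. It follows that $\psi_N$ satisfies (3). The proof of Theorem 5 uses no other property of $\psi$, so it applies here. At $\bar\mu=0$, evenness gives $\Gamma=\psi_N$.

Differentiating (2) gives $-\psi_N'(\mu)=\mu B(m/\mu,m')$ for almost every $\mu>0$, where
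$$B(x,x')=(\lambda-H)(x+x')+\frac{(d-bx)(d-bx')}{A}.$$
This function is affine in each argument, and $B(0,0)$ and $B(S,S)$ are positive. The identities $cd-bs=b(\lambda-H)$ and $As+bd=\lambda A$ give
$$Ac_NB(0,S)=Ac_NB(S,0)=\lambda(\lambda-H)A-\frac{bd^2}{N}. \tag{12}$$

If $N\ge N_*$, then $B>0$ on $[0,S]^2$, except possibly at $(S,0)$ and $(0,S)$. The first point is excluded by $m/\mu<S$. The second is excluded because a nonnegative function has derivative zero at any zero where it is differentiable. Hence $\psi_N$ is strictly decreasing on $[0,\infty)$, and Theorem 5 proves the first assertion.

If $N<N_*$, then $B(0,S)<0$. Take $F$ uniform on $[f_0,f_1]$ with $f_0>0$. At the entry threshold, the right derivative of $m$ with respect to $q$ is $\chi=2f_0/(f_1-f_0)$. Its right derivative with respect to $\mu$ is $s\chi/(\eta_N+c_N\chi)$, which tends to $S$ as $f_1\downarrow f_0$. For a sufficiently narrow cost interval, $\psi_N$ therefore has a positive right derivative at the threshold. Theorem 5 supplies the required uniform target. ∎

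Without pre-event impact, $N_*=4\lambda/(\eta_0+2\lambda)<2$, so every population qualifies. The persistent-impact example of Qureshi (2026) has $\lambda=1$, $H\approx0.951626$, $K\approx0.483742$, and $\eta_0=0.05$. There $N_*\approx10.85$. Eleven potential suppliers guarantee the centered ranking for every activation law, and ten do not.

## 8. Conclusion

The favorable Gaussian comparison does not depend on the linearity of Gaussian updating. For any symmetric log-concave shock, shrinkage outweighs posterior skewness, so a sharper Gaussian signal makes the forecast stochastically larger in absolute value. In the continuum game, this lowers cost whenever the target is centered or its mean is within one-half of the entry threshold.

The adverse constructions establish signs and do not estimate losses. Those based on Lemma 7 use persistent impact and concentrated activation costs. Log-concavity is exact within the exponential-power family and in the two-leg experiment. We do not claim that it is necessary for every individual scalar target. Student targets, general dependent baskets, and non-Gaussian noise are not covered.

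## Appendix A. Proof of the sign pattern

This appendix proves Lemma 2. For $x\ge0$, put
$$\vartheta=\frac{x-u}{x+u}\,e^{2xy},\qquad P=(x-u)(x-y),\qquad Q=(x+u)(x+y)=P+2(u+y)x .$$
Then
$$L=(x+u)e^{-xy}(\vartheta-1),\qquad R=(x+u)e^{-xy}(Q-P\vartheta).$$
The function $\vartheta$ is nonpositive on $[0,u]$ and increases strictly from zero to infinity on $[u,\infty)$. Let $x_0>u$ solve $\vartheta(x_0)=1$. Thus $L<0$ on $[0,x_0)$ and $L>0$ on $(x_0,\infty)$. For $x\ne x_0$, define
$$h=-\frac RL=P+\frac{2(u+y)x}{1-\vartheta}=Q+\frac{2(u+y)x\,\vartheta}{1-\vartheta}. \tag{A.1}$$
We have $R+\beta L=L(\beta-h)$.

*On $[0,u]$.* Here $P\ge0$ and $\vartheta\le0$, so $R>0$. The last expression in (A.1) gives $h(x)\le Q(x)\le Q(u)=h(u)$.

*On $[u,x_0)$.* Here $\vartheta$ increases from zero to one. The last expression in (A.1) shows that $h$ increases strictly from $h(u)>0$ to infinity. Set $x_1(\beta)=u$ if $\beta\le h(u)$. Otherwise, let $x_1(\beta)$ solve $h=\beta$ in this interval.

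*On $(x_0,\infty)$.* Write $h=P-2(u+y)x/(\vartheta-1)$. If $x\le y$, then $P\le0$ and $h<0$. On $x>\max\{x_0,y\}$, the function $P$ is strictly increasing, and
$$\frac{\vartheta-1}{x}=\frac{\vartheta-1}{\log\vartheta}\left\{2y-\frac1x\log\frac{x+u}{x-u}\right\}$$
is a product of two positive increasing functions. Hence $h$ increases strictly on this last interval, from negative values to infinity. For each $\beta\ge0$, the equation $h=\beta$ therefore has a unique solution $x_2(\beta)$ in $(x_0,\infty)$. Within that interval, $h<\beta$ before $x_2(\beta)$ and $h>\beta$ after it.

Continuity of $x_1,x_2$ and part (a) follow by inverting the monotone branches. Part (b) follows from $R+\beta L=L(\beta-h)$ and the sign of $L$, with continuity at $x_0$. We have already shown that $R>0$ on $[0,u]$. Finally, $x_1(\beta)>u$ implies $\beta>h(u)\ge h$ on $[0,u]$, where $L<0$. This proves part (c). ∎

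## Appendix B. Construction of the limiting economy

This appendix proves Lemma 7. Take
$$\lambda=\eta_0=1,\qquad H=1-\epsilon,\qquad K=H/2,\qquad\eta=\epsilon .$$
Let $F$ be uniform on $[f_0,(1+\epsilon)f_0]$, with $f_0=s^2\tau^2/(2\eta)$. Assumption 1 holds, and $\mu_0=\tau$. As $\epsilon\downarrow0$,
$$(b,A,d,s,c)\longrightarrow\left(\tfrac12,\,2,\,1,\,\tfrac34,\,\tfrac38\right).$$
These coefficients are bounded over $\epsilon\in(0,1)$, with $A\ge2$ and $c\ge3/8$. Equation (1) gives $|m|\le s|\mu|/c$. The uniform quadratic bound follows from (2).

For $0\le\mu\le\tau$, inventory is zero and $\psi_\epsilon(\mu)\to-\mu^2/4$.

For $\mu>\tau$, participation is positive, so $\eta q>s\tau$. Full participation would give $\eta q=\eta s\mu/(\eta+c)\to0$, which is impossible for small $\epsilon$. Participation is therefore interior, and
$$s\tau<\eta q<s\tau\sqrt{1+\epsilon}.$$
Equation (1) yields $m=(s\mu-\eta q)/c\to2(\mu-\tau)$. Consequently $d\mu-bm\to\tau$ and $(\lambda-H)\mu m\to0$. By (2), $\psi_\epsilon(\mu)\to-\tau^2/4$. Evenness covers negative $\mu$. ∎
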